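\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\title{Optimization over lossy networks with unbounded sample Lipschitz constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a networked multi-agent system, the noise that perturbs the objective may also decide which messages arrive. We determine how irregular the sample-gradients can then be before delayed stochastic gradient descent fails. Let $L$ be the local Lipschitz constant of a sample-gradient, let $T\ge1$ bound the delay that the same sample can add, and put $\omega(r)=\E\min\{1,rL\sqrt T\}$. We assume step-sizes of order $n^{-\gamma}$ with $1/2<\gamma\le1$, continuous sample-gradients on a compact sample space, a locally Lipschitz mean gradient, delays of finite mean, bounded idle times and bounded iterates. Within this class, convergence to stationary points is guaranteed if and only if $\int_0^1\omega(r)^2r^{-1/\gamma}\,dr<\infty$. For every law of $(L,T)$ with $\E T<\infty$ that fails the test, we construct a four-agent system that cycles forever with probability as close to one as desired. Its mean objective can have any prescribed finite order of smoothness. For $T=1$, two links with arbitrarily rare independent packet losses cause the failure, and no delay exceeds one step. In particular, the sample-dependent local Lipschitz condition of Ramaswamy, Redder and Quevedo does not ensure convergence under their remaining assumptions.
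\end{abstract}

\section{INTRODUCTION}

Agents that minimize a common cost over a wireless network meet randomness in two places. Their gradient samples are noisy, and their copies of each other's variables are outdated by random amounts. The two effects can have one cause: a change of topology may alter the observed cost and interrupt a transmission at the same time.

We study the problem
\[
\min_{x=(x_1,\dots,x_D)\in\R^d}F(x),\qquad F(x)=\E f(x,\xi),
\]
where agent-$i$ controls $x_i$ and $\xi$ is the network noise. Ramaswamy, Redder and Quevedo \cite{RRQ} analyze a delayed gradient method for this problem. A distinctive feature of their work is assumption (A1): the sample-gradient $\nabla_xf$ is continuous and locally Lipschitz in $x$, with a constant that may depend on $\xi$ in any way. Their Lemma~1 asserts that a compact sample space makes this constant uniform. That assertion is incorrect. The function $\xi\sin(x/\xi^2)$, extended by zero at $\xi=0$, is continuous on $\R\times[0,1]$ and Lipschitz in $x$ for every $\xi$, but its Lipschitz constant is $1/\xi$ for $\xi>0$.

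This leaves open whether the convergence theorems of \cite{RRQ} survive and, if they do not, how heavy the tail of the Lipschitz constant may be. We show that they do not survive. We then find the exact admissible tails for objectives whose mean gradient is locally Lipschitz.

The delay framework goes back to Borkar \cite{Borkar}. Redder, Ramaswamy and Karl weaken its moment conditions in \cite{RRK22,RRK23}. The first of these papers relies on the lemma just mentioned. The second assumes a Lipschitz drift and martingale difference noise at the delayed arguments, which need not hold when delays depend on the current sample. Dahan, Reshef, Goldstein and Levy \cite{DRGL} allow data-dependent delays, with one Lipschitz constant for all samples. Without delays, unbiased samples and a $p$-H\"older gradient give convergence when $\sum a(n)^{1+p}<\infty$ \cite{Lei,Patel}. Tadi\'c and Doucet \cite{TD} bound the effect of a gradient bias in terms of the smoothness of $F$. These results give no necessary condition on the tail of a sample Lipschitz constant.

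On the negative side, Whitney \cite{Whitney} found a function that is not constant along an arc of critical points. Such functions are known to produce non-critical chain recurrent points of gradient flows \cite{Hurley}. Pathological subgradient sequences for nonsmooth objectives appear in \cite{DD,RZ}. The closest construction is that of R\'ios-Zertuche \cite{RZ}, from which we borrow the shape of our loop: a slow ascent along a fractal critical arc, closed by a descent through non-critical points. His objective is nonsmooth and his step-sizes are built together with it. Here $F$ is $C^k$, the step-sizes are given in advance, and the ascent is powered by the network.

\subsection{Our Contributions}

Let $L(\xi)\ge1$ bound the local Lipschitz constant of the sample-gradient, and let $T(\xi)\ge1$ bound the delay attributable to the current sample. Define
\begin{equation}\label{test}
H=L\sqrt T,\qquad \omega(r)=\E\min\{1,rH\},\qquad
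\cI=\int_0^1\frac{\omega(r)^2}{r^{1/\gamma}}\,dr .
\end{equation}
We work under assumptions (B1)--(B5) of Section~\ref{sec:asmp}. They include a locally Lipschitz $\nabla F$, bounded iterates, delays of finite mean, and step-sizes of order $n^{-\gamma}$ with $1/2<\gamma\le1$. Theorem~\ref{thm:up} shows that $\cI<\infty$ implies almost sure convergence to stationary points. Theorem~\ref{thm:low}, our main result, gives a counterexample in this class for \emph{every} law of $(L,T)$ with $\cI=\infty$. No regularity of the tail is needed.

For $\gamma<1$ and $q\ge1$ it follows that the conditions $\E L^p<\infty$ and $\E T^q<\infty$ guarantee convergence in this class exactly when
\[
\frac1p+\frac1{2q}\le\frac{2\gamma}{1-\gamma}.
\]
The protocol of \cite{RRQ} has $T=1$. For it, half a moment of $L$ is enough for all $\gamma\in(1/2,1]$, and no smaller moment is. Finally, a variant of the construction, with $F$ only $C^1$, contradicts the convergence theorems of \cite{RRQ} even when the delays are deterministic.

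\section{Distributed optimization with network noise}

At tick $n$ the agents in a set $Y^n$ are active, and
\begin{equation}\label{it}
\begin{gathered}
x_i^{n+1}=x_i^n-a_i(n)\nabla_{x_i}f(\hat X_i^n,\xi^n),\\
\hat X_i^n=\big(x_1^{n-\tau_{1i}(n)},\dots,x_D^{n-\tau_{Di}(n)}\big).
\end{gathered}
\end{equation}
Here $a_i(n)=a(\nu(n,i))I(i\in Y^n)$, where $\nu(n,i)$ counts the updates of agent-$i$ before tick $n$. The delays satisfy $0\le\tau_{ji}(n)\le n$ and $\tau_{ii}(n)=0$. This is iteration (3) of \cite{RRQ} without additive errors.

\textbf{Samples and delays.} The $\xi^n$ are i.i.d.\ with values in $\mathcal S$. There is a filtration $\{\cF^n\}$ such that $x^n$ and $Y^n$ are $\cF^n$-measurable and $\xi^n$ is independent of $\cF^n$. Both $\xi^n$ and the delays $\tau_{ji}(n)$ are $\cF^{n+1}$-measurable. Thus $\xi^n$ may describe the network state during the exchange that precedes update $n$.

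\textbf{Flooding.} In Algorithm~1 of \cite{RRQ}, every agent keeps a time-stamped list of the newest estimates it knows. After each update step, it sends the list to its out-neighbors and then merges the lists it receives. We call this protocol flooding. It satisfies $\tau_{ji}(n)\le\tau_{ji}(n-1)+1$.

\textbf{Notation.} The letters $c,C$ denote positive deterministic constants that may change between lines, and $\asymp$ means equality up to such constants.

\section{Analysis of \eqref{it}}

\subsection{Assumptions on \eqref{it}}\label{sec:asmp}

\begin{itemize}
\item[\bf(B1)] $\mathcal S$ is a compact metric space, and $f$ and $\nabla_xf$ are continuous. There is a measurable $L:\mathcal S\to[1,\infty)$ such that, on each ball $\mathcal K$, the map $\nabla_xf(\cdot,\xi)$ is $C_{\mathcal K}L(\xi)$-Lipschitz for every $\xi$.
\item[\bf(B2)] $\nabla F$ is locally Lipschitz.
\item[\bf(B3)] $a(n)\asymp(n+1)^{-\gamma}$ with $1/2<\gamma\le1$. For some fixed $N_0$, every agent is active at least once in any $N_0$ consecutive ticks.
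\item[\bf(B4)] $\tau_{ji}(n)\le T(\xi^n)+\tau^0(n)$ for all $i,j,n$. Here $T:\mathcal S\to\{1,2,\dots\}$ has finite mean. The integers $\tau^0(n)\ge0$ are $\cF^n$-measurable and stochastically dominated by one variable $\overline\tau$ of finite mean.
\item[\bf(B5)] $\sup_n\|x^n\|<\infty$ almost surely.
\end{itemize}

\subsection{Remarks on the assumptions}

\begin{remark}
(B1) gives a name to the sample-dependent constant in (A1) of \cite{RRQ}. (B2) has to be stated separately, because it does not follow from (B1).
\end{remark}

\begin{remark}
Under flooding, take $T=1$ and $\tau^0(n)=\max_{i,j}\tau_{ji}(n-1)$. By a union bound, (B4) then follows from the delay assumption (A2)(v) of \cite{RRQ}. An unbounded $T$ covers other situations, such as a reading whose age depends on the current state of the network.
\end{remark}

\subsection{Preliminaries and lemmata}

The function $\omega$ is nondecreasing. It satisfies $\min\{1,r\}\le\omega(r)\le1$, and $\omega(sr)\le s\omega(r)$ for $s\ge1$.

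\begin{lemma}\label{lem:sum}
We have $\cI<\infty$ if and only if $\sum_na(n)\omega(a(n))^2<\infty$. In that case $\sum_na(n)\omega(sa(n))^2\le Cs$ for all $s\ge1$.
\end{lemma}
\begin{proof}
Uniformly in $s\ge1$,
\[
\sum_na(n)\omega(sa(n))^2\asymp\int_1^\infty y^{-\gamma}\omega(sy^{-\gamma})^2dy
=\frac{s^{1/\gamma-1}}{\gamma}\int_0^s\frac{\omega(r)^2}{r^{1/\gamma}}\,dr .
\]
Taking $s=1$ gives the first claim. The last integral is at most $\cI+\log s$, and $1/\gamma-1<1$. This gives the second.
\end{proof}

We now localize. Fix $R_0$, replace $x^0$ by $0$ if $\|x^0\|>R_0$, and set $Y^n=\emptyset$ from the first time that $\|x^n\|>R_0$. By (B5) it suffices, for each integer $R_0$, to prove convergence on the paths that this leaves unchanged. All iterates and delayed vectors now lie in a fixed ball. Hence the sample-gradients are bounded, $a_i(n)\asymp a(n)I(i\in Y^n)$, and $\|x^{n+1}-x^n\|\le Ca(n)$. Write
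\[
\nabla_{x_i}f(\hat X_i^n,\xi^n)=\nabla_{x_i}F(x^n)+\beta_i^n+M_i^{n+1},
\]
where $\beta^n$ is $\cF^n$-measurable and $M^{n+1}$ is a bounded martingale difference. Define the size of the drift and its backward maximal function by
\[
U^n=\max_{i\in Y^n}\|\nabla_{x_i}F(x^n)+\beta_i^n\|,\qquad
U_*^n=\max_{1\le m\le n/4}\frac1m\sum_{j=n-m}^{n-1}U^j ,
\]
with empty maxima equal to zero. The next lemma is a standard descent estimate in the style of \cite{BT}.

\begin{lemma}\label{lem:descent}
There is an almost surely finite $K$ such that, for all $N$,
\begin{equation}\label{energy}
\sum_{n\le N}a(n)(U^n)^2\le K+C\sum_{n\le N}a(n)\|\beta^n\|^2 .
\end{equation}
On almost every unchanged path with $\sum_na(n)\|\beta^n\|^2<\infty$, the values $F(x^n)$ converge and $\nabla F(x^n)\to0$.
\end{lemma}
\begin{proof}
By (B2), with all gradients taken at $x^n$,
\[
F(x^{n+1})-F(x^n)=-\sum_ia_i(n)\langle\nabla_{x_i}F,\nabla_{x_i}F+\beta_i^n+M_i^{n+1}\rangle+O(a(n)^2).
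\]
Since $\sum a(n)^2<\infty$, the martingale terms and the remainders form almost surely convergent series. As $F(x^n)$ is bounded, Young's inequality gives
\[
\sum_{n\le N}\sum_ia_i(n)\|\nabla_{x_i}F\|^2\le K'+\sum_{n\le N}\sum_ia_i(n)\|\beta_i^n\|^2
\]
with $K'$ almost surely finite. This implies \eqref{energy}.

If the right side stays bounded, then all the series in the first display converge, and so does $F(x^n)$. The gradient changes by $O(a(n))$ per tick, so bounded idle times give $\sum a(n)\|\nabla F(x^n)\|^2<\infty$. Whenever $\|\nabla F(x^n)\|\ge2b>0$, the norm stays at least $b$ over a stretch of total step-size at least $cb$. This contributes $cb^3$ to the tail of a convergent series, which is impossible for large $n$.
\end{proof}

Over $T$ ticks, noise moves the iterate by about $a(n)\sqrt T$, while drift can move it by $a(n)T$. The following lemma separates the two effects, so that the second can be absorbed by \eqref{energy}.

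\begin{lemma}\label{lem:bias}
If $\cI<\infty$, then $\|\beta^n\|\le Z_n+\delta_nU_*^n$, where $\sum_na(n)\E Z_n^2<\infty$ and $\delta_n\to0$ is deterministic.
\end{lemma}
\begin{proof}
Let $n\ge1$ and $a=a(n)$. For $1\le m\le n/4$ define the $\cF^n$-measurable variable
\[
S_{n,m}=\frac1{a\sqrt m}\max_i\max_{k\le m}\Big\|\sum_{j=n-k}^{n-1}a_i(j)M_i^{j+1}\Big\| .
\]
Each inner sum is a difference of two values of a martingale started at $n-m$. Doob's inequality therefore gives $\E S_{n,m}^2\le C$. Set $S_{n,m}=0$ for $m>n/4$.

If $T=T(\xi^n)$ and $\tau^0=\tau^0(n)$ are both at most $n/4$, then
\[
\|\hat X_i^n-x^n\|\le Ca\big(\sqrt T\,S_{n,T}+TU_*^n+\tau^0\big).
\]
Now use (B1), boundedness of the gradients, and $\min\{1,yz\}\le(1+z)\min\{1,y\}$. They show that $\|\nabla_xf(\hat X_i^n,\xi^n)-\nabla_xf(x^n,\xi^n)\|$ is at most
\[
C\min\{1,aH\}\big(1+S_{n,T}+\sqrt T\,U_*^n\big)+C\min\{1,a\tau^0H\}.
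\]
In the remaining cases we bound this difference by $C$. Since $na\ge c$, we have $P(T>n/4)\le Ca\le C\omega(a)$ and $I(\tau^0>n/4)\le C\omega(a\tau^0)$.

Take conditional expectations, using that $\xi^n$ is independent of $\cF^n$. This gives the stated bound with
\begin{gather*}
Z_n=C\int\min\{1,aH(\xi)\}\big(1+S_{n,T(\xi)}\big)P(d\xi)+C\omega(a\tau^0),\\
\delta_n=C\,\E\big[\sqrt T\min\{1,aH\}\big].
\end{gather*}
Dominated convergence gives $\delta_n\to0$. Minkowski's integral inequality gives $\E Z_n^2\le C\omega(a)^2+C\,\E\,\omega(a\overline\tau)^2$. Lemma~\ref{lem:sum} and $\E\overline\tau<\infty$ finish the proof.
\end{proof}

\subsection{Convergence Analysis of \eqref{it}}

\begin{theorem}\label{thm:up}
Assume (B1)--(B5) and $\cI<\infty$. Then, almost surely, $F(x^n)$ converges and $\nabla F(x^n)\to0$. If the delays $\tau_{ji}(n)$ are $\cF^n$-measurable, the condition on $\cI$ can be dropped.
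\end{theorem}
\begin{proof}
For $2^l\le n<2^{l+1}$, the variable $U_*^n$ involves only indices in $[2^{l-1},n)$, where the step-sizes are comparable. Apply the Hardy--Littlewood maximal inequality in $\ell^2$ to each such block and sum over $l$. This gives
\[
\sum_{n\le N}a(n)(U_*^n)^2\le C\sum_{n\le N}a(n)(U^n)^2 .
\]
Put $V_N=\sum_{n\le N}a(n)\|\beta^n\|^2$. By Lemmas~\ref{lem:descent} and~\ref{lem:bias}, for each $n_1$ there is an almost surely finite $K_{n_1}$ with
\[
V_N\le K_{n_1}+C\Big(\sup_{n\ge n_1}\delta_n^2\Big)V_N\qquad\text{for all }N .
\]
For large $n_1$ the coefficient on the right is below $1/2$. Thus $V_N$ is bounded, and Lemma~\ref{lem:descent} applies.

If the delays are $\cF^n$-measurable, then $\beta_i^n=\nabla_{x_i}F(\hat X_i^n)-\nabla_{x_i}F(x^n)$. By (B2) and $na(n)\ge c$, we get $\|\beta^n\|\le C\min\{1,a(n)\max_{i,j}\tau_{ji}(n)\}$. Hence $\E\|\beta^n\|^2\le Ca(n)$, and Lemma~\ref{lem:descent} applies again.
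\end{proof}

\section{The Counterexample}\label{sec:ex}

Fix step-sizes as in (B3) and a law of $(L,T)$ on $[1,\infty)\times\{1,2,\dots\}$ with $\E T<\infty$ and $\cI=\infty$. Fix also an integer $k\ge2$ and a loss probability $\pi\in(0,1)$.

The idea is as follows. Two agents hold identical vectors $v=v'$. We add a mean-zero term to the cost that is proportional to $v-v'$ near the diagonal. At any single point, such a term pushes $v$ and $v'$ in opposite directions. When packets are lost, however, the two agents evaluate it at different points, and both can be pushed the same way. This yields a force of mean size almost $\omega(a(n))$ in any direction we choose. A force of size $\varepsilon$ can raise the cost along a Whitney arc at rate $\varepsilon^2$, and $\sum a(n)\omega(a(n))^2=\infty$ pays for infinitely many ascents.

\subsection{The loop}

Let $h:\R\to[0,1]$ be smooth and nondecreasing, with $h=0$ on $(-\infty,0]$, $h=1$ on $[1,\infty)$ and $h'(1/2)\ge1$. In $\R^m$, with standard basis $e_1,\dots,e_m$, let $\cB=[-1,2]\times[-1,1]^{m-2}\times[-1,0]$.

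\begin{lemma}\label{lem:loop}
For some $m=m(k)$ there are a curve $\Gamma:[0,1]\to\R^m$ from $0$ to $e_1$ and a compactly supported $G\in C^k(\R^m)$ such that:
\begin{itemize}
\item[(i)] $\|\Gamma(\theta)-\Gamma(\theta')\|\asymp|\theta-\theta'|^{1/(k+1)}$ and $G(\Gamma(\theta))=\theta$;
\item[(ii)] $G(v)=h(v_1)$ and $\nabla G(v)=h'(v_1)e_1$ on $\cB$;
\item[(iii)] $\|\nabla G(v)\|\le C\|v-P\|^k$ for all $v$, whenever $P$ lies on $\Gamma$ or in $\cB\cap\{v_1=1\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Assouad's theorem \cite{Assouad} provides $m$ and a map $\Phi:[0,1]\to\R^{m-2}$ with $\|\Phi(\theta)-\Phi(\theta')\|\asymp|\theta-\theta'|^{1/(k+1)}$. Put
\[
\Gamma(\theta)=\Big(\theta,\ \Phi(\theta)-(1-\theta)\Phi(0)-\theta\Phi(1),\ (\theta(1-\theta))^{1/(k+1)}\Big).
\]
The upper estimate in (i) holds coordinatewise. The lower one holds because $\Phi(\theta)$ is an affine function of $\Gamma(\theta)$.

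We use Whitney's extension theorem in the following form \cite[Ch.~VI]{Stein}. Suppose that polynomials $Q_y$ of degree at most $k$, indexed by the points of a compact set, satisfy
\begin{equation}\label{wh}
|\partial^\alpha(Q_y-Q_{y'})(y)|\le C\|y-y'\|^{k+1-|\alpha|},\qquad|\alpha|\le k .
\end{equation}
Then they are the Taylor polynomials of a $C^k$ function with Lipschitz $k$-th derivatives. After a cutoff, this function has compact support.

On $\cB$ prescribe the Taylor polynomials of $h(v_1)$, and at $\Gamma(\theta)$ prescribe the constant $\theta$. The two sets meet only at $0$ and $e_1$, where the prescriptions agree. Condition \eqref{wh} holds within each set. Now let $y=\Gamma(\theta)$ and $y'\in\cB$. The last coordinate shows that $\|y-y'\|\ge c\min\{\theta,1-\theta\}^{1/(k+1)}$. So some $P\in\{0,e_1\}$ lies within $C\|y-y'\|$ of both points. Comparing $Q_y$ and $Q_{y'}$ with the constant $Q_P$ proves \eqref{wh} for this pair, in either order.

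At the points named in (iii), all derivatives of orders $1$ to $k$ vanish. Taylor's theorem gives (iii).
\end{proof}

\subsection{The schedule}

Let $t_n=\sum_{j<n}a(j)$. Then $t_n\asymp n^{1-\gamma}$ for $\gamma<1$ and $t_n\asymp\log n$ for $\gamma=1$. As $\gamma>1/2$, there is $\kappa\in(0,1/2)$ with
\begin{equation}\label{at}
a(n)\le Ct_n^{-1-2\kappa}.
\end{equation}
\emph{Window} $s$ consists of the $n$ with $s\le t_n<s+1$. \emph{Epoch} $i$ consists of the $n$ with $2^i\le t_n<2^{i+1}$. Over a window, $a(n)$ varies by a bounded factor. Over a late epoch, $\log(1/a(n))$ does.

Let $\omega_i$ be the minimum of $\omega(a(n))$ over epoch $i$. Throughout epoch $i+1$ we have $\omega(a(n))\le C\omega_i$, so Lemma~\ref{lem:sum} gives $\sum_i2^i\omega_i^2=\infty$. We can therefore choose $\mu_i\in(0,1]$ tending to zero so slowly that
\[
\varepsilon_i=\mu_i\min\{\omega_i,2^{-i/2}\}\quad\text{satisfies}\quad\sum_i2^i\varepsilon_i^2=\infty .
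\]
Call epoch $i$ \emph{active} if $\varepsilon_i\ge2^{-i/2}/i$. The sum over active epochs still diverges.

We will fix a large constant $A$, and after it a large active index $i_0$. Nothing is scheduled before epoch $i_0$. For active $i\ge i_0$ let $\bar a_i$ be the largest step-size in the epoch, and put
\[
R_i=(\varepsilon_i/A^2)^{1/k},\qquad\rho_i=\bar a_i^{3/4}.
\]
Since $k\ge2$, \eqref{at} shows that for large $i_0$
\begin{equation}\label{scales}
R_i\ge\bar a_i^{1/4},\qquad R_i/\rho_i\ge\bar a_i^{-1/2}.
\end{equation}

We divide the windows from epoch $i_0$ onwards into \emph{stages}. Stage $j$ has a target $P_j$, and the target before the first stage is $\Gamma(0)=0$. Choose $c_1>0$ so that a parameter increment $c_1R^{k+1}$ moves $\Gamma$ by at most $R$. In active epoch $i$ we apply the following rules.
\begin{itemize}
\item If the current target is $\Gamma(\theta)$ with $\theta<1$, the next stage is a \emph{hop}. It lasts $\lceil AR_i/\varepsilon_i\rceil$ windows and has target $\Gamma(\min\{1,\theta+c_1R_i^{k+1}\})$.
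\item If the current target is $\Gamma(1)$, two stages follow. The first is a hop of the same duration with target $e_1-R_ie_m$. The second is a \emph{fall}, lasting $\lceil A/\varepsilon_i\rceil$ windows, with target $0$.
\end{itemize}
These stages are placed consecutively from the start of the epoch for as long as they fit, the last pair being treated as a unit. Each maximal run of unused windows is a \emph{hold}, which keeps the preceding target.

For fixed $A$, a hop or fall lasts at least $c2^{i/4}$ and at most $Ci2^{i/2}$ windows. Hops and falls therefore fill at least half of each active epoch.

\begin{lemma}\label{lem:falls}
The schedule contains infinitely many falls.
\end{lemma}
\begin{proof}
Once $\Gamma(1)$ is reached, a fall occurs in the same or the next active epoch. If there were only finitely many falls, $\theta$ would eventually stay below $1$. In every late active epoch it would then increase by at least
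\[
c\,2^i\,\frac{\varepsilon_i}{AR_i}\,R_i^{k+1}=cA^{-3}2^i\varepsilon_i^2 .
\]
These increments have infinite sum, a contradiction.
\end{proof}

\subsection{The agents and the objective}

\textbf{Agents.} There are four agents, all active at every tick. They hold
\[
x_1=u_1,\qquad x_2=u_2,\qquad x_3=(v,u_0,z),\qquad x_4=v',
\]
where $v,v'\in\R^m$ and the other variables are scalars. All start at zero, except for $z$.

\textbf{Samples and delays.} Let $\xi=(\zeta,B_1,B_2,(L,T))$ have four independent components. The sign $\zeta$ is uniform on $\{\pm1\}$, and $B_1,B_2$ are Bernoulli$(\pi)$ loss indicators. We make $\mathcal S$ compact by adding a point at infinity, of probability zero, to the range of $(L,T)$. At that point we set $L=T=1$, and the weights defined below are zero. The delays are
\begin{equation}\label{delays}
\tau_{13}(n)=B_1^n\min\{T^n,n\},\qquad\tau_{24}(n)=B_2^n\min\{T^n,n\},
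\end{equation}
and all other delays vanish. So (B4) holds with $\tau^0=0$. The variable
\[
\sigma(\xi)=\frac{B_1B_2}{\pi^2}-\frac{(1-B_1)(1-B_2)}{(1-\pi)^2}
\]
has mean zero and is independent of $(L,T)$.

\textbf{Clock.} Fix an even integer $J\ge1/\kappa$ and $z^0>0$ with $a(n)(z^0)^J\le1/2$ for all $n$. Let
\begin{equation}\label{clock}
z^{n+1}=z^n-a(n)(z^n)^{J+1}.
\end{equation}
Since $(z^{n+1})^{-J}-(z^n)^{-J}\asymp a(n)$, we have $z^n\asymp(1+t_n)^{-1/J}$. During window $s$, this deterministic sequence decreases by at least $cs^{-1-\kappa}$.

Say that a function has \emph{scale} $\ell$ if its derivatives of order $b=0,1,2$ are bounded by $C\ell^{-b}$. Put $\alpha_l=a(2^l)$. The clock decreases by at least $ct_{2^l}^{-\kappa}/l\ge c\alpha_l^{3/4}$ between ticks $2^l$ and $2^{l+1}$. So there are smooth functions $\vartheta_l\ge0$ of scale $\alpha_l^{3/4}$, supported in $[z^{2^{l+1}},z^{2^{l-1}}]$, with $\sum_l\vartheta_l(z^n)=1$ for all large $n$.

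For each stage $j$ choose a smooth gate $\eta_j:\R\to[0,1]$ supported inside the interval that the clock sweeps during that stage. For a hop or fall of $\Delta$ windows, let $\eta_j(z^n)=1$ except in the first and last $\lceil\Delta/4\rceil$ windows. For a hold, let $\eta_j(z^n)=1$ except in the first and last window. A ramp near window $s$ has length at least $cs^{-3/4-\kappa}$ in the first case and $cs^{-1-\kappa}$ in the second. By \eqref{at}, we can thus arrange that $\eta_j\vartheta_l$ has scale $\alpha_l^{3/4}$ for hops and falls, and scale $\alpha_l$ for holds.

\textbf{Weights.} Consider the pairs $(j,l)$ with $\eta_j\vartheta_l\not\equiv0$. Suppose first that $j$ is a hop or fall in epoch $i$. Then $\omega(\alpha_l)\ge c\omega_i\ge c2^{-i/2}/i$. By \eqref{at}, this exceeds $4\alpha_l^{1/2}\E T$ when $i_0$ is large. Hence $P(T>\alpha_l^{-1/2})\le\omega(\alpha_l)/4$. We can therefore choose a continuous, compactly supported cutoff $\phi_l(L,T)\in[0,1]$ that vanishes for $T>\alpha_l^{-1/2}$ and satisfies $\E[\phi_l\min\{1,\alpha_lH\}]\ge\omega(\alpha_l)/2$. Set
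\[
w_{jl}=\frac{\phi_l\min\{1,\alpha_lH\}}{\E[\phi_l\min\{1,\alpha_lH\}]},\qquad
\varepsilon_{jl}=\varepsilon_i,\qquad\rho_{jl}=\rho_i .
\]
These choices give
\begin{equation}\label{weights}
\E w_{jl}=1,\qquad w_{jl}\le\alpha_l^{-1/2},\qquad
\varepsilon_{jl}w_{jl}\le C\mu_i\min\{1,\alpha_lH\}.
\end{equation}
If $j$ is a hold, set $\varepsilon_{jl}=A\alpha_l$, $\rho_{jl}=\alpha_l$ and $w_{jl}=w_0$. Here $w_0(L,T)\ge0$ is one fixed continuous, compactly supported function of mean one. In both cases define
\[
b_{jl}(v)=\varepsilon_{jl}\frac{v-P_j}{\sqrt{\rho_{jl}^2+\|v-P_j\|^2}},\qquad r_l=\alpha_l\sqrt T .
\]

\textbf{Objective.} Choose $c_2>0$ such that $a(n)\ge2c_2\alpha_l$ whenever $n\le2^{l+1}$. Let $\varphi:\R\to[0,1]$ be smooth, with $\varphi(0)=0$ and $\varphi(y)=1$ for $|y|\ge c_2$. Let $\chi:\R^m\to\R^m$ be smooth, compactly supported and equal to the identity near $0$. Define
\begin{multline*}
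W_{jl}=\eta_j(z)\vartheta_l(z)\,w_{jl}
\Big[\varphi\Big(\frac{u_1-u_0}{r_l}\Big)-\varphi\Big(\frac{u_2-u_0}{r_l}\Big)\Big]\\
\times\Big\langle b_{jl}(v),\,r_l\,\chi\Big(\frac{v-v'}{r_l}\Big)\Big\rangle ,
\end{multline*}
let $W=\sum_{j,l}W_{jl}$, and put
\begin{equation}\label{obj}
f(x,\xi)=G(v)+G(v')+\frac{z^{J+2}}{J+2}+\zeta(u_0+u_1+u_2)+\sigma(\xi)W .
\end{equation}

\begin{lemma}\label{lem:reg}
The objective \eqref{obj} satisfies (B1) and (B2), and its mean is the $C^k$ function $F=G(v)+G(v')+z^{J+2}/(J+2)$.
\end{lemma}
\begin{proof}
Where $w_{jl}\ne0$, we have $r_l\le\alpha_l^{3/4}\le C\rho_{jl}$ for hops and falls, and $r_l\le C\alpha_l=C\rho_{jl}$ for holds. So $W_{jl}$ equals $\varepsilon_{jl}w_{jl}r_l$ times a function of $x$ of scale $r_l$. Consequently,
\[
|W_{jl}|+\|\nabla_xW_{jl}\|\le C\varepsilon_{jl}w_{jl},\qquad
\|\nabla_x^2W_{jl}\|\le C\frac{\varepsilon_{jl}w_{jl}}{\alpha_l\sqrt T}\le CL .
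\]
The last step uses \eqref{weights} for hops and falls, and $L\ge1$ for holds. Here $C$ may depend on $A$.

Each $x$ lies in the supports of at most two terms, and each $l$ occurs with finitely many $j$. Moreover $\varepsilon_{jl}\sup w_{jl}\to0$ as $l\to\infty$. The series for $W$ and $\nabla_xW$ therefore converge uniformly on $\R^d\times\mathcal S$. Their terms are jointly continuous, because the weights have compact support. All partial sums have $CL$-Lipschitz gradients, and so does $W$. This proves (B1). The formula for $F$ follows from $\E\zeta=\E\sigma=0$ and independence.
\end{proof}

\subsection{Analysis of the counterexample}

\begin{lemma}\label{lem:red}
At all times $v=v'$, the clock obeys \eqref{clock}, and $u_0^n=u_1^n=u_2^n=u^n$, where $u^n=-\sum_{n'<n}a(n')\zeta^{n'}$. Before the first stage $v^n=0$. In stage $j$,
\begin{equation}\label{red}
v^{n+1}=v^n-a(n)\nabla G(v^n)-a(n)\eta_j(z^n)\sum_lg_l^n\,b_{jl}(v^n),
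\end{equation}
where
\[
g_l^n=\frac{B_1^nB_2^n}{\pi^2}\,\vartheta_l(z^n)\,w_{jl}(L^n,T^n)\,
\varphi\Big(\frac{u^{n-\min\{T^n,n\}}-u^n}{\alpha_l\sqrt{T^n}}\Big).
\]
Assumption (B5) holds when $i_0$ is large.
\end{lemma}
\begin{proof}
We use induction on $n$. Every agent sees the current values of $v$ and $v'$, which are equal. On the set $\{v=v'\}$ the function $W$ vanishes. So its derivatives in $u_0,u_1,u_2,z$ vanish there, and $\nabla_{v'}W=-\nabla_vW$. This gives the recursions for $z$ and the $u_i$.

If exactly one $B_i^n$ equals $1$, then $\sigma=0$. If neither does, the square bracket in $W_{jl}$ vanishes for every agent. If both do, agent-3 sees only $u_1$ outdated and agent-4 sees only $u_2$ outdated, by the same lag. Their square brackets are then opposite, so they make the same step \eqref{red}. Before the first stage all gates vanish and $\nabla G(0)=0$.

We can write \eqref{red} as
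\begin{equation}\label{contr}
v^{n+1}-P_j=(1-\lambda_n)(v^n-P_j)-a(n)\nabla G(v^n),\qquad\lambda_n\ge0 .
\end{equation}
By \eqref{weights}, $\lambda_n\le Ca(n)^{1/4}$ in hops and falls. In holds, $\lambda_n\le CAa(n)$. So $\lambda_n\le1/2$ for large $i_0$. Outside a centered ball containing the targets and the support of $G$, the norm of $v^n$ cannot increase. Hence $v^n$ is bounded. Finally, $u^n$ is an $L^2$-bounded martingale.
\end{proof}

The gains $g^n=\sum_lg_l^n$ do not depend on $v$. We next show that every window supplies enough gain.

\begin{lemma}\label{lem:gain}
With probability tending to one as $i_0\to\infty$, every window $s\ge2^{i_0}$ satisfies $\sum_{n\text{ in window }s}a(n)g^n\ge1/10$.
\end{lemma}
\begin{proof}
Fix a window and let $a$ be its first step-size. It contains $\asymp1/a$ ticks. Put $\bar g^n=\E[g^n\mid\cF^n]$, where $\cF^n$ is generated by the earlier samples. Since the weights have mean one, $\bar g^n\in[0,1]$. Since they vanish for $T>Ca^{-1/2}$, the variable $\bar g^n$ depends only on $\zeta^{n-N},\dots,\zeta^{n-1}$, where $N=\lceil Ca^{-1/2}\rceil$.

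For fixed $T\le N$ and $\vartheta_l(z^n)\neq0$, the sum $X=u^{n-T}-u^n$ satisfies $\E X^2\ge4c_2^2\alpha_l^2T$ and $\E X^4\le3(\E X^2)^2$. The Paley--Zygmund inequality gives $P(|X|\ge c_2\alpha_l\sqrt T)\ge3/16$. Therefore $\E\bar g^n\ge3/16$.

Split the window into residue classes modulo $N$. Each class consists of $\asymp a^{-1/2}$ independent variables $\bar g^n$. Apply Hoeffding's inequality to each class, and note that the step-sizes in the window sum to $1+o(1)$. This gives
\[
P\Big(\sum a(n)\bar g^n<1/8\Big)\le N\exp(-ca^{-1/2}).
\]
Next, $0\le g^n\le Ca^{-1/2}$. The martingale $\sum a(n)(g^n-\bar g^n)$ thus has increments bounded by $b=Ca^{1/2}$ and total conditional variance at most $V=Ca^{1/2}$. Freedman's inequality \cite{Freedman} bounds the probability of a deviation $y$ by $2\exp(-y^2/(2V+2by))$. For $y=1/40$ this is at most $2\exp(-ca^{-1/2})$. By \eqref{at}, $a^{-1/2}\ge c\sqrt s$, so both bounds are summable in $s$.
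\end{proof}

\begin{lemma}\label{lem:track}
Choose $A$ large, and then $i_0$ large. On the event of Lemma~\ref{lem:gain}, the following holds at the first tick $n$ after each stage $j$. If the stage is a hop or a fall, then $\|v^n-P_j\|\le a(n)^3$. If it is a hold, then $\|v^n-P_j\|\le a(n)$. During each fall, $v$ stays in $\cB$.
\end{lemma}
\begin{proof}
We use induction on $j$. In this proof $c$ and $C$ do not depend on $A$. Put $y_n=\|v^n-P_j\|$. By \eqref{contr} and Lemma~\ref{lem:loop}(iii),
\begin{equation}\label{dist}
y_{n+1}\le y_n\big(1-\lambda_n+Ca(n)y_n^{k-1}\big).
\end{equation}
If $y_n$ reaches zero it stays there, so we may assume $y_n>0$.

\emph{Hops.} Drop the epoch index from $\varepsilon,R,\rho$. The duration $\Delta$ satisfies $\varepsilon\Delta\ge AR$ and $R^{k-1}\Delta\le2/A$. By induction and \eqref{scales}, the hop starts with $y\le2R$. While $y\le3R$, \eqref{dist} permits a total growth factor of at most $e^{C/A}$. For large $A$ we thus have $y\le3R$ throughout.

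In this stage
\[
\lambda_n=\frac{a(n)\eta_j(z^n)g^n\varepsilon}{\sqrt{\rho^2+y_n^2}} .
\]
The function $\psi(y)=y+\rho\log y$ is concave and increasing, with $y\psi'(y)=y+\rho$. Since $\rho\le R$, \eqref{dist} yields
\begin{equation}\label{psi}
\psi(y_{n+1})-\psi(y_n)\le-a(n)\eta_j(z^n)g^n\varepsilon+Ca(n)R^k .
\end{equation}
The gate equals one on at least $\Delta/3$ windows. Summing \eqref{psi} gives, for large $A$,
\[
\rho\log y_{\rm end}\le2R-AR/30+CR/A\le-R .
\]
By \eqref{scales}, $y_{\rm end}\le\exp(-\bar a_i^{-1/2})$. This is below $a(n)^3$, because $\log(1/a(n))\le C\log(1/\bar a_i)$.

\emph{Falls.} A fall starts within $a(n)^3$ of $e_1-Re_m$. Hence it starts in $\cB$ with $v_1>0$. In $\cB$, each coordinate other than the first is multiplied by $1-\lambda_n$. The first becomes $(1-\lambda_n)v_1-a(n)h'(v_1)$. This lies in $[0,(1-\lambda_n)v_1]$, because $0\le h'(v_1)\le Cv_1$. So $v$ stays in $\cB$ and $y_{n+1}\le(1-\lambda_n)y_n$. Inequality \eqref{psi} now holds without its last term. As $\varepsilon\Delta\ge A$, we get $\rho\log y_{\rm end}\le3-A/30\le-1$, and we conclude as before.

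\emph{Holds.} A hold follows a hop or a fall, so it starts with $y\le a(n)^3$. Consider a window that starts at a tick $n'$ with $y_{n'}\le a(n')^2$. By \eqref{dist}, $y$ at most doubles during it, and so $y_n\le a(n)$ throughout. If the gate equals one in this window, then $\lambda_n\ge cAa(n)g^n$. The window then multiplies $y$ by at most $2e^{-cA}$. For large $A$, this outweighs the bounded factor by which $a(n)^2$ can decrease. The bound $y\le a(n)^2$ thus holds after the first window and is preserved by each interior window. After the last window, $y\le a(n)$.
\end{proof}

We now collect the pieces.

\begin{theorem}\label{thm:low}
Let $a(n)\asymp(n+1)^{-\gamma}$ with $1/2<\gamma\le1$. Consider any law of $(L,T)$ on $[1,\infty)\times\{1,2,\dots\}$ with $\E T<\infty$ and $\cI=\infty$. For all $k\ge2$, $\pi\in(0,1)$ and $\delta>0$, there is a four-agent instance of \eqref{it} satisfying (B1)--(B5) with this law, such that:
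\begin{itemize}
\item[(i)] $F\in C^k$, and the dimension depends only on $k$;
\item[(ii)] with probability at least $1-\delta$,
\[
\limsup_n\|\nabla F(x^n)\|\ge1,\qquad\limsup_nF(x^n)-\liminf_nF(x^n)\ge2 ;
\]
\item[(iii)] if $T\equiv1$, the delays are at most one. They are produced by flooding on the complete digraph, where two links lose packets independently with probability $\pi$ and the others are perfect.
\end{itemize}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:reg} and~\ref{lem:red} give the assumptions and (i), with $d=2m+4$. Take $i_0$ so large that the event of Lemma~\ref{lem:gain} has probability at least $1-\delta$. On it, by Lemmas~\ref{lem:falls} and~\ref{lem:track}, the iterate makes infinitely many falls inside $\cB$. In each, $v_1$ moves from $1+o(1)$ to $o(1)$ in steps that tend to zero. So $F$ moves from $2+o(1)$ to $o(1)$, and on the way $\|\nabla F\|\ge h'(1/2)-o(1)$. This proves (ii).

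For (iii), let $B_1^n$ and $B_2^n$ indicate losses on the links $1\to3$ and $2\to4$ in the exchange before update $n$. After a loss, the receiver still obtains the previous value from the list of another agent. The resulting delays are exactly \eqref{delays}.
\end{proof}

\begin{remark}
The failure is due to the network. By Theorem~\ref{thm:up}, bounded runs on the same objective converge to stationary points if the losses are replaced by an independent copy of themselves.
\end{remark}

\section{Special Cases: Moments and Deterministic Delays}

Say that a condition on the law of $(L,T)$ \emph{guarantees convergence} if $\nabla F(x^n)\to0$ almost surely in every instance that satisfies it and (B1)--(B5).

\begin{corollary}\label{cor:mom}
Let $p>0$ and $q\ge1$.
\begin{itemize}
\item[(i)] For $1/2<\gamma<1$, the condition $\E H^p<\infty$ guarantees convergence if and only if $p\ge p_*:=(1-\gamma)/(2\gamma)$.
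\item[(ii)] For $\gamma=1$, the condition $\E(\log H)^p<\infty$ guarantees convergence if and only if $p\ge1/2$.
\item[(iii)] For $1/2<\gamma<1$, the conditions $\E L^p<\infty$ and $\E T^q<\infty$ together guarantee convergence if and only if $1/p+1/(2q)\le1/p_*$.
\end{itemize}
Parts (i) and (ii) remain true within the class of flooding instances with $T\equiv1$, where $H=L$.
\end{corollary}
\begin{proof}
Minkowski's integral inequality gives
\[
\sqrt{\cI}\le\E\Big(\int_0^1\min\{1,rH\}^2r^{-1/\gamma}dr\Big)^{1/2}.
\]
The right side is at most $C\,\E H^{p_*}$ for $\gamma<1$. It equals $\E(1/2+\log H)^{1/2}$ for $\gamma=1$. Theorem~\ref{thm:up} gives sufficiency in (i) and (ii), and H\"older's inequality extends it to (iii).

For necessity, use Theorem~\ref{thm:low} and the bound $\omega(r)\ge P(H\ge1/r)$. Let $V$ be uniform on $(0,1)$. In (i) take $T=1$ and $L=V^{-1/p_*}$. In (ii) take $T=1$ and $L=\exp(V^{-2})$. In (iii) choose $p'>p$ and $q'>q$ with $1/p'+1/(2q')\ge1/p_*$, and take $L=V^{-1/p'}$ and $T=\lceil V^{-1/q'}\rceil$. In each case the assumed moments are finite and $\cI=\infty$.
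\end{proof}

Since $p_*\uparrow1/2$ as $\gamma\downarrow1/2$, the exponent $1/2$ is the smallest that works for every $\gamma$ in (B3).

The hypotheses of \cite{RRQ} do not require the delays to be independent of the current sample, although its proof treats the delayed sample-gradient as unbiased. Adding such a requirement would not rescue its theorems.

\begin{corollary}\label{cor:det}
Let $a(n)\le1$ and $a(n)\asymp(n+1)^{-\gamma}$ with $1/2<\gamma\le1$, and let $\delta>0$. There is an instance of Algorithm~1 of \cite{RRQ} that satisfies (A1)--(A6) of that paper, with a compact sample space and a fixed network of perfect links, for which conclusion (ii) of Theorem~\ref{thm:low} holds. Its mean objective is $C^1$.
\end{corollary}
\begin{proof}
Take $T\equiv1$ and any law of $L$ with $\cI=\infty$. Delete the links $1\to3$ and $2\to4$ from the complete digraph, which stays strongly connected. Repeat Section~\ref{sec:ex} with $B_1=B_2=\pi=\sigma=1$. The proof of (B1) and Lemmas~\ref{lem:red}--\ref{lem:track} are unchanged. The mean objective acquires the $C^1$ term $\E W$. This term and its gradient vanish where $v=v'$ and $u_0=u_1=u_2$, hence at every iterate. So conclusion (ii) persists.

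Assumptions (A1) and (A3) follow from (B1) and (B5). Assumption (A2) holds with any $\eta\in(1/2,\gamma)$, since the delays are bounded. The agents are synchronous, there are no additive errors, and the links never fail. This gives (A4)--(A6).
\end{proof}

Thus Theorems~1 and~2 of \cite{RRQ} fail as stated, even if minima are replaced by stationary points. The same example applies to Theorem~1 of \cite{RRK22}. It does not affect results that assume a uniform local Lipschitz constant.

\section{Conclusions}

Under (B1)--(B5), the sample-gradients in delayed stochastic gradient descent may have Lipschitz constants of infinite mean. The exact limit is the integral test \eqref{test}, in which the Lipschitz constant and the sample-induced delay enter only through $L\sqrt T$. Beyond this limit, correlation between samples and packet losses can drive the agents uphill indefinitely, even when every delay is at most one step.

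Our counterexample fails with probability at least $1-\delta$ and starts from a state in which several variables agree exactly. We do not know whether failure can be made almost sure from an open set of initial states. It would also be of interest to find the test when $T$ has infinite mean, and when each agent draws its own independent sample.

\end{document}
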